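# Finding the effective dimensionality of a nonuniformly hyperbolic attractor beneath fixed Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gaussian noise hides the fine scales of a data set, and from independent observations they can in general be recovered only at a logarithmic rate. We show that a chaotic time series escapes this limit even when its attractor has homoclinic tangencies. We assume exponential mixing, nonzero Lyapunov exponents and exponential large deviation bounds. The noise is isotropic Gaussian, of any fixed level. A moment matching estimate, which uses only an upper bound on the size of the attractor, the noise level and the mixing constants, recovers the invariant measure in Wasserstein distance. The rate is $n^{-c}$ for polynomial maps, $n^{-c/\log\log n}$ for analytic maps, and faster than every power of $1/\log n$ for $C^\infty$ maps. Effective dimensionality is recovered down to correspondingly small scales. The assumptions hold for the Hénon attractors of Benedicks and Carleson.

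## 1. Introduction

The Hénon attractor looks like a curve from a distance and like a Cantor set of curves from nearby. With a little Gaussian noise added, it looks two-dimensional at every scale below the noise level. Wang and Marron (2008) used this example to argue that dimensionality should be reported as a function of scale. They regarded the scales above the noise level as the ones where low-dimensional structure can be found.

In this paper we ask how much of that function can be recovered *below* the noise level. We observe

$$Y_t=X_t+\sigma Z_t,\qquad X_{t+1}=f(X_t),\qquad t=1,\dots,n, \tag{1}$$

where $X$ is stationary and the $Z_t$ are independent standard normal vectors in $\mathbb R^d$, independent of $X$. The map $f$, the law $\mu$ of $X_0$ and the level $\sigma$ are all unknown. Under the assumptions of Section 2, and for polynomial $f$, the effective dimensionality of $\mu$ can be estimated down to scale $n^{-c}$, however large the fixed $\sigma$ is.

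The difficulty of this problem is well documented. Schreiber (1993) found that noise of about 2% destroys the scaling range of the correlation integral. Smith (1992) and Diks (1996) corrected for Gaussian noise by assuming a scaling law for that integral. We assume no scaling law.

A second approach is to clean the orbit first. Lalley (1999) and Lalley and Nobel (2006) showed that this works for small bounded noise and expansive maps, whose distinct orbits eventually separate by a fixed amount. They also showed that it is impossible for Gaussian noise in standard hyperbolic examples. Lalley and Nobel asked whether estimation remains possible when noise removal is not. McGoff, Mukherjee, Nobel and Pillai (2015) proved consistency of maximum likelihood in parametrized families.

Attractors of Hénon type add a further difficulty. Near a tangency between stable and unstable directions, different orbits can stay very close at all times. Readings of fixed resolution then fail to identify the orbit. Our argument separates such orbits by an algebraic identity, and needs no assumption on the order or location of tangencies.

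The paper is arranged as follows. Section 1.1 recalls what deconvolution can do. Section 2 gives the estimate and the main theorem. Section 3 draws the consequence for dimensionality and contains the proof. Section 4 treats two examples, and Section 5 discusses what remains open.

### *1.1. Deconvolution*

For independent data in Gaussian noise, the minimax rates are logarithmic, both in Wasserstein distance (Dedecker and Michel 2013) and for manifold estimation (Genovese, Perone-Pacifico, Verdinelli and Wasserman 2012). Blanke, Bosq and Guégan (2003) applied deconvolution to dynamical systems. Gassiat, Le Corff and Lehéricy (2022) used dependence between coordinates to dispense with knowledge of the noise, again at logarithmic rates. Maillet and Szymanski (2024) obtained polynomial rates for diffusions by letting the sampling interval shrink. We know of no published nonparametric rate for $\mu$ in (1) that is better than logarithmic.

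If $\mu$ were known to be the physical measure of a map in a given parametric family, one could try to fit the map and simulate. We assume neither. One map can have many invariant measures satisfying our assumptions, so the problem is nonparametric even when $f$ is known.

## 2. Moment matching approach

Fix a known number $l\ge2$, put $Q=[-l,l]^d$, and suppose that $X_t\in Q$ and $0\le\sigma\le l$. The map $f$ is at least $C^2$ near $Q$ and need not be invertible. We extend $X$ to a stationary process on $\mathbb Z$, with law $\mathbf P$.

For sequences put $\|x-y\|_\infty=\max_t|x_t-y_t|$. For a function of a sequence, $\|\phi\|$ is its supremum norm plus its Lipschitz constant in this metric. Let $\mathcal M_l$ be the set of stationary laws on $Q^{\mathbb Z}$ such that, for all $k,g\ge0$,

$$\big|\mathrm{Cov}\big(\phi(X_{-k},\dots,X_0),\,\psi(X_g,\dots,X_{g+k})\big)\big|\le l^{k+1}e^{-g/l}\|\phi\|\,\|\psi\|. \tag{2}$$

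Members of $\mathcal M_l$ need not be deterministic. We write $\wedge^kM$ for the $k$th exterior power of a matrix, so that $\|\wedge^kM\|$ is the product of its $k$ largest singular values. Our assumptions are the following.

- **(A1)** $\mathbf P\in\mathcal M_l$.
- **(A2)** For some $1\le u\le d$, the Lyapunov exponents satisfy $\lambda_1\ge\dots\ge\lambda_u>0$, and the remaining ones are negative or $-\infty$. Put $\Lambda=\lambda_1+\dots+\lambda_u$.
- **(A3)** For every $\epsilon>0$ and every Lipschitz function $\psi$ on $Q$, the following probabilities decay exponentially in $p$:
$$\mathbf P\Big(\frac1p\sum_{t=1}^p\psi(X_t)>E\psi+\epsilon\Big),\qquad \mathbf P\big(\|\wedge^uDf^p(X_0)\|<e^{(\Lambda-\epsilon)p}\big).$$

Since $f$ is Lipschitz, ordinary exponential decay of correlations for Lipschitz observables implies (A1) for all large $l$.

### *2.1. The estimate*

For a multi-index $\alpha=(\alpha_0,\dots,\alpha_k)\in(\mathbb N^d)^{k+1}$, let

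$$\widehat M_\alpha=\frac1{n-k}\sum_{t=1}^{n-k}Y_t^{\alpha_0}\cdots Y_{t+k}^{\alpha_k}.$$

Let $M_\alpha(\mathbf P',\sigma')$ be its expectation when the signal has law $\mathbf P'$ and the noise has level $\sigma'$. Call $(\mathbf P',\sigma')\in\mathcal M_l\times[0,l]$ *feasible* if

$$|\widehat M_\alpha-M_\alpha(\mathbf P',\sigma')|\le A_0^{|\alpha|+k+1}\,\alpha!\;n^{-1/4}\qquad\text{whenever } k,|\alpha|\le\log n. \tag{3}$$

The constant $A_0=A_0(d,l)$ is fixed in Section 3.4.

The feasible set is weakly compact. Let $(\widehat{\mathbf P},\hat\sigma)$ be a measurable choice of a feasible pair with the largest noise level, and let $\hat\mu$ be the marginal of $\widehat{\mathbf P}$. If no pair is feasible, use any fixed pair. Taking the largest admissible variance follows Lindsay (1989), and projecting moments onto those of a true distribution follows Wu and Yang (2020).

Let $W$ denote the Wasserstein distance of order one.

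**Theorem 2.1.** *Assume model (1), with $X_t\in Q$ and $\sigma\le l$, and assume (A1)–(A3). For all large $n$, with probability at least $1-n^{-1/2}$,*

$$W(\hat\mu,\mu)+|\hat\sigma^2-\sigma^2|\le\delta_n,$$

*where we may take*

- *$\delta_n=Cn^{-c}$, if $f$ is a polynomial map;*
- *$\delta_n=Cn^{-c/\log\log n}$, if $f$ is real analytic near $Q$;*
- *$\delta_n=C_\kappa(\log n)^{-\kappa}$ for any $\kappa>0$, if $f$ is $C^\infty$ near $Q$.*

*The positive constants depend on the system and on $l$.*

The same estimate attains all three rates.

## 3. Effective dimensionality

### 3.1. Definition of the scale profiles

Let $\xi,\xi',\xi''$ be independent with law $\mu$. The correlation dimension at scale $s$ is

$$\nu(s)=s\frac{d}{ds}\log Ee^{-|\xi'-\xi|^2/s^2}.$$

The first component of the Vector Dimensionality of Wang and Marron uses the angle $\theta\in[0,\pi/2]$ between the lines from $\xi$ to $\xi'$ and to $\xi''$, at distance exactly $s$. Since $\mu$ may be singular, we use a pooled version over shells. Fix a Lipschitz function $w\ge0$ supported in $[1/2,2]$, and put

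$$w_s=w\Big(\frac{|\xi'-\xi|}s\Big)w\Big(\frac{|\xi''-\xi|}s\Big),\qquad D(s)=1+\frac4\pi\frac{E(\theta w_s)}{Ew_s},$$

with $0/0=0$. Define $\hat\nu$ and $\widehat D$ from $\hat\mu$ in the same way.

**Corollary 3.1.** *On the event of Theorem 2.1, $|\hat\nu(s)-\nu(s)|\le C\delta_n^{1/2}$ for all $s\in[\delta_n^{1/(4d+2)},1]$. Also $|\widehat D(s)-D(s)|\le C\delta_n^{1/2}$ for all such $s$ with $Ew_s\ge s^{2d}$.*

*Proof.* Each profile involves a ratio of expectations of bounded functions with Lipschitz constant at most $C/s$. Dividing $Q$ into cubes of side $s$ shows that $Ee^{-|\xi'-\xi|^2/s^2}\ge cs^d$ for every law on $Q$. The two errors are therefore at most $C\delta_ns^{-2d-1}$ and $C\delta_n/(s\,Ew_s)$. ∎

### 3.2. Functions that isolate one orbit

A sharply peaked function of $X_0$ is expensive to deconvolve. We will imitate such functions, along orbits, by sums of products of slowly varying functions of many $X_t$. In Sections 3.2 and 3.3 we assume (A1)–(A3), and $f$ need only be $C^2$. Constants $C,c>0$ may depend on the system and on fixed parameters, but not on the lengths of time intervals.

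Let $L\ge2$ bound the first and second derivatives of $f$ on $Q$. Choose $\lambda\in(0,1]$ with $\lambda\le|\lambda_i|$ for all $i$. Put

$$\beta_u=\Lambda,\qquad \beta_{u-1}=\beta_{u+1}=\Lambda-\lambda\ge0.$$

By convention $\wedge^0M=1$ and $\wedge^{d+1}M=0$.

A *segment* on the integer interval $[a,b]$ is the restriction of a path in the support of $\mathbf P$. Its length is $p=b-a$. A segment is an $L^p$-Lipschitz function of its first point. Hence a family of segments with mutual distances greater than $\varrho\in(0,1]$ has at most

$$(CL^p/\varrho)^d \tag{4}$$

members. For an arbitrary sequence $x$ in $Q$, put $\mathrm{res}(x)=\max_t|x_{t+1}-f(x_t)|$.

For points $x,y\in Q$, define the divided difference

$$A(x,y)=\int_0^1Df(y+s(x-y))\,ds,\qquad\text{so that}\quad f(x)-f(y)=A(x,y)(x-y).$$

For sequences $x,y$ on $[a,b]$ and an integer $K\ge1$, define

$$M_{s,t}(x,y)=A(x_{t-1},y_{t-1})\cdots A(x_s,y_s),\qquad G(x,y)=\prod_{t=a}^b\Big(1-\frac{|x_t-y_t|^2}{4dl^2}\Big)^K.$$

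Note that $0\le G\le1$. Call a segment $y$ *$\epsilon$-regular* if

$$\|\wedge^uM_{a,b}(y,y)\|\ge e^{(\Lambda-\epsilon)p}, \tag{5}$$

and if, for every sequence $x$ in $Q$, all $a\le s\le t\le b$ and $k\in\{u-1,u,u+1\}$,

$$G(x,y)\,\|\wedge^kM_{s,t}(x,y)\|\le e^{\beta_k(t-s)+\epsilon p}. \tag{6}$$

**Lemma 3.2.** *For every $\epsilon>0$ there are $K=K(\epsilon)$ and $c_\epsilon>0$ such that, for large $p$, the segment $(X_a,\dots,X_b)$ is $\epsilon$-regular with probability at least $1-e^{-c_\epsilon p}$.*

*Proof.* Condition (5) is covered by (A3). For a block length $N$ put

$$\mathcal N(M)=1+\max_{|k-u|\le1}e^{-\beta_kN}\|\wedge^kM\|,\qquad \psi=\log\mathcal N(Df^N).$$

The function $\psi$ is Lipschitz on the support of $\mu$, and $0\le\psi\le CN$. By the multiplicative ergodic theorem, $\psi/N\to0$ almost surely. Fix $N$ with $E\psi\le\epsilon N/8$.

By (A3), outside an event of exponentially small probability, $\sum_{a\le t<b}\psi(y_t)\le\epsilon Np/4$. The sum over some residue class modulo $N$ is then at most $\epsilon p/4$. Cut $[s,t]$ into complete blocks beginning in this class and at most $2N$ single steps. Since $\mathcal N\ge1$, its logarithm is Lipschitz on bounded sets. So, for each block,

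$$\log\mathcal N(M_{j,j+N}(x,y))\le\psi(y_j)+C_N\sum_{j\le i<j+N}|x_i-y_i|.$$

Now use submultiplicativity, $\psi\ge0$, and $C_Nv\le\epsilon/4+C_N^2v^2/\epsilon$. This gives

$$\log\|\wedge^kM_{s,t}(x,y)\|\le\beta_k(t-s)+\frac{\epsilon p}2+CN+\frac{C_N^2}{\epsilon}\sum_{i=a}^b|x_i-y_i|^2.$$

Taking $K\ge4dl^2C_N^2/\epsilon$ proves (6) for large $p$. ∎

From now on $K=K(\epsilon)$ and $\epsilon\le\lambda$. For an $\epsilon$-regular $y$, the singular value decomposition gives $d\times u$ matrices $U,V$ with orthonormal columns such that

$$\det(V^{\mathsf T}M_{a,b}(y,y)U)=\|\wedge^uM_{a,b}(y,y)\|\ge1.$$

Define the *peak function*

$$H_y(x)=G(x,y)^2\,\frac{\det(V^{\mathsf T}M_{a,b}(x,y)U)}{\det(V^{\mathsf T}M_{a,b}(y,y)U)}.$$

The numerator is a Bezoutian, the classical device for interpolation on the solutions of a system of equations. The estimate (7) below, by Cramer's rule and large deviations, is modelled on the Green's function estimates of Bourgain and Goldstein (2000).

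**Lemma 3.3.** *Let $y$ be $\epsilon$-regular, with $p$ large. Then $H_y(y)=1$. On all sequences in $Q$, $|H_y|\le e^{2\epsilon p}$ and $H_y$ has Lipschitz constant at most $e^{4\epsilon p}$. Moreover, for $a\le t\le b$,*

$$|H_y(x)|\,|x_t-y_t|\le e^{4\epsilon p}\Big(e^{-\lambda(t-a)}|x_a-y_a|+e^{-\lambda(b-t)}|x_b-y_b|\Big)+C^p\,\mathrm{res}(x). \tag{7}$$

*Proof.* The bound on $|H_y|$ follows from (5) and (6). The derivative of the numerator in $x_t$ is at most $C\|\wedge^uM_{t+1,b}\|\,\|\wedge^uM_{a,t}\|$, and that of $G$ is at most $CK$. So the Lipschitz constant is at most $CKp\,e^{3\epsilon p}\le e^{4\epsilon p}$.

Put $v_s=x_s-y_s$. Then $v_{s+1}=A(x_s,y_s)v_s+x_{s+1}-f(x_s)$. Up to errors of size $C^p\,\mathrm{res}(x)$, therefore,

$$v_t=M_{a,t}v_a,\qquad M_{t,b}v_t=v_b.$$

Let $U'=M_{a,t}U$ and $V'=V^{\mathsf T}M_{t,b}$, and let $V'_j$ be $V'$ without its $j$th row. For a unit vector $e$, expansion along the last column gives

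$$\det\left[\begin{pmatrix}V'\\ e^{\mathsf T}\end{pmatrix}\begin{pmatrix}U'&v_t\end{pmatrix}\right]=\det(V'U')\,e^{\mathsf T}v_t+\sum_{j=1}^u\pm(V'v_t)_j\det\left[\begin{pmatrix}V'_j\\ e^{\mathsf T}\end{pmatrix}U'\right].$$

Take $e$ parallel to $v_t$, and bound the two bracketed determinants by the Cauchy–Binet formula. We obtain

$$\begin{aligned}|\det(V'U')|\,|v_t|\le{}&\|\wedge^uM_{t,b}\|\,\|\wedge^{u+1}M_{a,t}\|\,|v_a|\\&+u\,\|\wedge^{u-1}M_{t,b}\|\,\|\wedge^uM_{a,t}\|\,|v_b|+C^p\,\mathrm{res}(x).\end{aligned}$$

Multiply by $G^2$ and apply (5) and (6). ∎

Inequality (7) requires no regularity of $x$. If $x$ is a different orbit with the same endpoints as $y$, then $H_y(x)=0$, however close the two orbits are. This is how tangencies are handled.

We next add up many peaks. Fix an integer $q$ and a number $\gamma>0$, and put $\varrho=\frac12e^{-8\gamma h}$. Let $z^1,z^2,\dots$ be a maximal family of $\gamma$-regular segments on $[-h,h]$ with mutual distances greater than $\varrho$. Put

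$$T_i=H_{z^i}^{2q},\qquad T=\sum_iT_i.$$

**Lemma 3.4.** *There are $C_0$ and $q_0$, depending only on $d,l,L,\lambda$, with the following property. If $q\ge q_0$ and $\gamma\le\min(1/q,\lambda/100)$, then for large $h$,*

$$\|T\|\le e^{C_0h},\qquad ET\ge\tfrac12\,4^{-q},\qquad T(x)\le e^{25q\gamma h}\ \text{ for every segment }x.$$

*Proof.* The first bound follows from (4), Lemma 3.3 and $q\gamma\le1$. Every $\gamma$-regular segment is within $\varrho$ of some $z^i$, and there $H_{z^i}\ge1/2$. With Lemma 3.2 this gives the second bound.

For the third, put $d_*(x,z)=\max_te^{\lambda(h-|t|)}|x_t-z_t|$. Lemma 3.3 gives

$$|H_{z^i}(x)|\le\frac{Ce^{8\gamma h}}{\max(1,d_*(x,z^i))}.$$

Let $R\ge1$ and $s=\lceil\lambda^{-1}\log(2R/\varrho)\rceil$. Two centres within $d_*$-distance $R$ of $x$ differ by at most $\varrho$ at all times $|t|\le h-s$. They must therefore be separated on one of the two end intervals of length $\min(s,h)$. Counting by the first points of these two intervals, the number of such centres is at most

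$$(CL^s/\varrho)^{2d}\le(2R/\varrho)^{q_0}$$

for a suitable $q_0$. Summing over dyadic $R$,

$$T(x)\le\sum_{j\ge0}\big(2^{j+3}e^{8\gamma h}\big)^{q_0}\big(C2^{-j}e^{8\gamma h}\big)^{2q}\le C_qe^{24q\gamma h}.\qquad∎$$

### 3.3. Stability of the invariant measure

The peaks $T_i$ do not sum to one, so they cannot be used directly to estimate probabilities. We use them instead to pin the orbit at a distant past time and a distant future time. Between two pins, each peak function is nearly zero or nearly one. The pins reweight the process, but mixing prevents this from affecting the law of $X_0$.

Let $\mathcal G_J$ consist of all products of at most $J$ functions of $x\in Q$ taken from the following list: the coordinates of $x$, the coordinates of $f(x)$, and the entries of $A(x,y)$ with $y\in Q$. The empty product is included. For a stationary law $\mathbf P'$, with expectation $E'$ and marginal $\mu'$, put

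$$\Delta_k(\mathbf P')=\sup_{g_0,\dots,g_k\in\mathcal G_J}\Big|E'\prod_{t=0}^kg_t(X_t)-E\prod_{t=0}^kg_t(X_t)\Big|.$$

**Theorem 3.5.** *Let $f$ be $C^2$ near $Q$ and assume (A1)–(A3). There are $J,C,c>0$ such that, for all $\mathbf P'\in\mathcal M_l$ and all $k\ge1$,*

$$W(\mu',\mu)\le C\big(e^{-ck}+e^{Ck}\Delta_k(\mathbf P')\big).$$

*Proof.* **Step 1: parameters.** Let $m$ be large, and put

$$a=-m,\quad b=Bm,\quad p=(B+1)m,\quad h=\lceil\eta m\rceil,\quad r=e^{-\lambda h/2}.$$

The constants are chosen in this order.

1. $B$ is an integer with $(B-1)/l\ge2\log l+2C_0+1$.
2. $\eta\in(0,1/2)$ satisfies $\eta(2\log l+2C_0+1)\le1/(2l)$.
3. $\epsilon$ is so small that $e^{4\epsilon p}\le r^{-0.1}$.
4. $q\ge q_0$ is so large that $e^{C_1m}r^{q/3}\le r$, where $C_1=C_1(d,l,L,B)$ is given in Step 2.
5. $\gamma\le\min(1/q,\lambda/100)$ is so small that $e^{50q\gamma h}\le\min(e^{c_\epsilon p/2},r^{-1/8})$.

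In particular, $e^{4\gamma h}\le r^{-0.08}$.

**Step 2: test functions.** For a sequence $x$ on $[a-h,b+h]$ put

$$S_{ij}(x)=T_i(x_{a-h},\dots,x_{a+h})\,T_j(x_{b-h},\dots,x_{b+h}),\qquad S=\sum_{i,j}S_{ij}.$$

Consider the $\epsilon$-regular segments $y$ on $[a,b]$ with $|y_a-z^i_0|\le r$ and $|y_b-z^j_0|\le r$. Let $\mathcal Y_{ij}$ be a maximal family of them with mutual distances greater than $2\sqrt r$. By (4), the pairs $(i,j)$ and the triples $(i,j,y)$ number at most $e^{C_1m}$, where $C_1$ depends only on $d,l,L,B$.

For a function $F$ on $Q$ with $\|F\|\le1$, define

$$\Phi_F(x)=\sum_{i,j}S_{ij}(x)\sum_{y\in\mathcal Y_{ij}}F(y_0)H_y(x)^{2q}.$$

Call $(i,j)$ *near* $x$ if $|x_a-z^i_0|\le r$ and $|x_b-z^j_0|\le r$. Call it *matched* if, in addition, $\|x-y\|_\infty\le\sqrt r$ on $[a,b]$ for some $y\in\mathcal Y_{ij}$. This $y$ is then unique. Let $S^*(x)$ be the sum of $S_{ij}(x)$ over matched pairs, so that $0\le S^*\le S$.

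**Step 3: evaluation.** Suppose that $\mathrm{res}(x)\le e^{-C_2m}$, with $C_2$ so large that the last term of (7) is at most $r^2$ for all our peak functions. We claim that

$$\Phi_F(x)=F(x_0)S^*(x)+O\big(r^{1/4}(S(x)+1)\big). \tag{8}$$

If $(i,j)$ is not near $x$, apply (7) at the midpoint of a pin that fails. Its peak function has absolute value at most $Ce^{8\gamma h}r\le r^{3/4}$. The other pin contributes at most $r^{-0.08}$, and $|H_y|\le r^{-0.05}$. Thus both $S_{ij}$ and $S_{ij}H_y^{2q}$ are at most $r^q$.

If $(i,j)$ is near $x$ and $y\in\mathcal Y_{ij}$, the endpoints of $x$ and $y$ differ by at most $2r$. So (7) gives

$$|H_y(x)|\,\|x-y\|_\infty\le5r^{0.9}. \tag{9}$$

When $\|x-y\|_\infty>\sqrt r$, this yields $S_{ij}H_y^{2q}\le(5r^{0.24})^{2q}\le r^{q/3}$. By the choice of $q$, all the terms considered so far contribute at most $r$.

In each remaining term $\|x-y\|_\infty\le\sqrt r$. Then $|H_y(x)-1|\le r^{0.4}$, and $F(y_0)H_y(x)^{2q}=F(x_0)+O(r^{0.4})$. This proves (8).

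Now let $x$ be a segment whose restriction to $[a,b]$ is $\epsilon$-regular. If $(i,j)$ is near $x$, maximality gives $y\in\mathcal Y_{ij}$ with $\|x-y\|_\infty\le2\sqrt r$. Then $H_y(x)\ge1/2$, and (9) shows that the pair is matched. Hence $S(x)-S^*(x)\le r$. Lemmas 3.2 and 3.4 and the choice of $\gamma$ now give

$$ES\le r^{-1/8},\qquad E(S-S^*)\le r+e^{-c_\epsilon p/2}. \tag{10}$$

**Step 4: passing to $\mathbf P'$.** Given $k$, take $m=\lfloor k/(B+3)\rfloor$, so that all our functions involve at most $k+1$ consecutive times. Expand the determinants by the Cauchy–Binet formula, and expand each factor of $G$. Each of

$$T,\qquad S,\qquad \Phi_F,\qquad |x_1-f(x_0)|^2$$

becomes a linear combination of products $\prod_tg_t(x_t)$ with $g_t\in\mathcal G_J$. Here $J$ does not depend on $m$. The coefficients have absolute sum at most $e^{Cm}$, because the denominators of the peak functions are at least one.

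Since $W$ is bounded, we may assume that $k$ is large and that $\Delta_k\le e^{-C_3k}$, for a constant $C_3$ as large as we please. The expectations of the four functions under $\mathbf P$ and $\mathbf P'$ then differ by at most $e^{-C_3k/2}$. In particular, $E'|X_1-f(X_0)|^2\le e^{-C_3k/2}$.

By Markov's inequality, the event $\mathrm{res}(X)>e^{-C_2m}$ has $\mathbf P'$-probability at most $k\,e^{2C_2m-C_3k/2}$. All functions in (8) are bounded by $e^{Cm}$, so this event is negligible for large $C_3$.

Write $\approx$ for equality up to $O(e^{-cm})$, uniformly in $F$. By (8) with $F=1$, and by (10),

$$E'(S-S^*)\approx E'(S-\Phi_1)\approx E(S-\Phi_1)\approx E(S-S^*)\approx0.$$

Since $S-S^*\ge0$, a second use of (8) gives

$$E'[F(X_0)S]\approx E'\Phi_F\approx E\Phi_F\approx E[F(X_0)S]. \tag{11}$$

**Step 5: removing the pins.** The function $S$ is the product of two copies of $T$, centred at $a$ and $b$. Apply (2) first to split off the copy at $b$, and then to split off the copy at $a$. The errors are at most

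$$l^{2m+1}e^{-(B-1)m/l}e^{2C_0h}\qquad\text{and}\qquad l^{2h+1}e^{-(m-h)/l}e^{2C_0h}.$$

Both are exponentially small by the choices of $B$ and $\eta$. This holds under either law, so (11) becomes

$$(E'T)^2\,E'F(X_0)\approx(ET)^2\,EF(X_0).$$

Finally, $|E'T-ET|\le e^{-C_3k/2}$ and $ET\ge\frac124^{-q}$. Thus $E'F(X_0)\approx EF(X_0)$, and the theorem follows by Kantorovich duality. ∎

### 3.4. Convergence of the estimate

*Proof of Theorem 2.1.* **The true pair is feasible.** Gaussian moment bounds give $EY^{2\alpha}\le C^{|\alpha|}\alpha!$. They also show that the function $x\mapsto E(x+\sigma Z)^\alpha$ has squared norm at most $C^{|\alpha|+1}\alpha!$. Use the first bound for covariances at lags up to $k$, and the second with (2) for larger lags. We get

$$\mathrm{Var}\,\widehat M_\alpha\le C_4^{|\alpha|+k+1}\alpha!/n,\qquad C_4=C_4(d,l).$$

Put $A_0^2=2^{d+1}C_4$. By Chebyshev's inequality, (3) fails for $(\mathbf P,\sigma)$ with probability at most

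$$n^{-1/2}\sum_{k,\alpha}2^{-(d+1)(|\alpha|+k+1)}\le n^{-1/2}.$$

We work on the complementary event. There $\tau=\hat\sigma^2-\sigma^2\ge0$.

**Polynomials.** Let $X'$ have law $\widehat{\mathbf P}$, and let $\tilde X=X'+\sqrt\tau Z'$ with independent standard normal $Z'$. By (3), the moments of $\tilde X+\sigma Z$ and $X+\sigma Z$ differ by at most twice the tolerance. The Hermite identity

$$x^\alpha=E\sum_{2\beta\le\alpha}\frac{\alpha!}{\beta!\,(\alpha-2\beta)!}\Big(-\frac{\sigma^2}2\Big)^{|\beta|}(x+\sigma Z)^{\alpha-2\beta}$$

then gives $|E\tilde X^\alpha-EX^\alpha|\le C^{|\alpha|+k+1}\alpha!\,n^{-1/4}$.

Let $\Psi$ be a polynomial of total degree at most $j$, with $|\Psi|\le1$ on $Q^{k+1}$ and $1\le j,k\le\log n$. Let $\Gamma\le j!$ be the largest $\alpha!$ among its monomials. Expansion in Chebyshev polynomials shows that its coefficients have absolute sum at most $C^{j+k}$. Hence

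$$|E\Psi(\tilde X)-E\Psi(X)|\le C^{j+k}\Gamma n^{-1/4}. \tag{12}$$

By Markov's inequality for polynomials, the Laplacian has norm at most $d(k+1)j^4$ on such polynomials, in the supremum norm on $Q^{k+1}$. Expanding the heat operator in its power series gives

$$|E\Psi(X')-E\Psi(X)|\le C^{j+k}\Gamma n^{-1/4}+Ckj^4\tau. \tag{13}$$

If $kj^4\tau>1$, this bound is trivial.

**The noise level.** Let $f_j$ be a polynomial map of degree at most $j\le\frac12\log n$, with $\sup_Q|f-f_j|\le1$. The independent noise in $\tilde X_1$ gives $\tau\le E|\tilde X_1-f_j(\tilde X_0)|^2$. So (12) implies

$$\tau\le\sup_Q|f-f_j|^2+C^j(2j)!\,n^{-1/4}. \tag{14}$$

It remains to bound $\Delta_k=\Delta_k(\widehat{\mathbf P})$ and apply Theorem 3.5.

**Polynomial $f$.** Here $\tau\le Cn^{-1/4}$. The members of $\mathcal G_J$ have bounded degree, so their products have $j\le Ck$ and $\Gamma\le C^k$. By (13), $\Delta_k\le C^kn^{-1/4}$. Take $k=\lfloor c'\log n\rfloor$ with $c'$ small.

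**Analytic $f$.** The best approximation error in (14) is at most $Ce^{-cj}$. Taking $j$ to be a small multiple of $\log n/\log\log n$ gives $\tau\le Cn^{-c/\log\log n}$.

The members of $\mathcal G_J$ are uniformly bounded and holomorphic on a fixed complex neighbourhood of $Q$. Each is therefore a sum $\sum_ig^{(i)}$ of polynomials, with $\deg g^{(i)}\le i$ and $\sup_Q|g^{(i)}|\le Ce^{-2ci}$. Multiply $k+1$ such series and keep the terms whose indices sum to at most $j$. The error is at most $C^ke^{-cj}$, so

$$\Delta_k\le C^k\big(e^{-cj}+C^jj!\,n^{-1/4}+kj^4\tau\big).$$

Take $j=C'k$ with $C'$ a large integer. Then take $k=\lfloor c'\log n/\log\log n\rfloor$ with $c'$ small.

**Smooth $f$.** Put $j=\lfloor\sqrt{\log n}\rfloor$ and $k=\lceil C'\log\log n\rceil$, with $C'$ arbitrary. The set $\mathcal G_J$ is bounded in every $C^s$ norm. By Jackson's theorem, for every $s$, both $f$ and the members of $\mathcal G_J$ are within $C_sj^{-s}$ of polynomials of degree $j$. Thus $\tau\le C_sj^{-s}$, and

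$$\Delta_k\le C_sC^kk^5j^{4-s}+C^{jk}\big(j(k+1)\big)!\,n^{-1/4}.$$

The last term is $n^{-1/4+o(1)}$. For $s$ large in terms of $C'$, Theorem 3.5 gives $W(\hat\mu,\mu)=O((\log n)^{-cC'})$. ∎

For a given $f$, the constants in this proof depend on $\mathbf P$ only through $l,u,\Lambda,\lambda$ and the constants and thresholds in Lemma 3.2.

## 4. Examples

The first example verifies the assumptions for attractors with tangencies. The second shows that the serial dependence of the data is essential.

### *4.1. A nonuniformly hyperbolic attractor*

**Example 1: Hénon map**

Let $f(x,y)=(1-ax^2+y,\,bx)$. Benedicks and Carleson (1991) found chaotic attractors for a set of parameters of positive Lebesgue measure, with $a$ near 2 and $b>0$ small. We take the parameters of this kind treated by Benedicks and Young (2000), and let $\mu$ be the Sinai–Ruelle–Bowen measure.

**Proposition 4.1.** *These systems satisfy (A1)–(A3) for all large $l$. For any fixed $\sigma$ and any sufficiently large $l$, the conclusions of Theorem 2.1 and Corollary 3.1 therefore hold with $\delta_n=Cn^{-c}$.*

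*Proof.* Benedicks and Young prove exponential decay of correlations for Hölder observables, which gives (A1). Since $\lambda_1>0$ and $\lambda_1+\lambda_2=\log b<0$, (A2) holds with $u=1$. The exponential bound for averages of Hölder observables is due to Melbourne and Nicol (2008) and Rey-Bellet and Young (2008).

For the other bound in (A3), we use the following properties of the tower of Young (1998) and Benedicks and Young (2000).

- There is a return map $\bar f=f^R$ with a countable partition, on whose elements $R$ is constant.
- It has an ergodic invariant probability $\bar\mu$ with $\bar\mu(R>j)\le Ce^{-cj}$, and $\mu$ is proportional to $\sum_{j\ge0}f^j_*(\bar\mu|_{R>j})$.
- The cylinder of length $k$ containing $x$ has $\bar\mu$-measure within a constant factor of $1/J^u\bar f^k(x)$. Here $J^u$ is the expansion along the unstable direction.

By the last property and the chain rule, the measure of a concatenated cylinder is at most a constant times the product of the two measures.

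Let $R_k$ be the $k$th return time, and put $\zeta_k=(\lambda_1-\epsilon)R_k-\log J^u\bar f^k$. This is an ergodic sum, and $\zeta_k/k\to-\epsilon\int R\,d\bar\mu$ almost surely. It has bounded oscillation on cylinders of length $k$, and $|\zeta_k|\le CR_k$. So, for some $t_0>0$ and all $0<t\le t_0$, the numbers $m_k(t)=\int e^{t\zeta_k}d\bar\mu$ satisfy

$$m_{k+k'}(t)\le C_*m_k(t)m_{k'}(t),\qquad m_k(t_0)\le C^k.$$

For fixed $s>0$, Jensen's inequality shows that $e^{s\zeta_k/k}$ is bounded in $L^2$ for large $k$. Thus $m_k(s/k)\to\exp(-s\epsilon\int R\,d\bar\mu)$. Choose $s$, and then $k$, so that $t=s/k\le t_0$ and $C_*m_k(t)\le1$. For this $t$ we have $\sup_{k'}m_{k'}(t)<\infty$.

Outside a set of $\bar\mu$-measure at most $Cpe^{-cp}$, it follows that $\zeta_k\le\epsilon p$ and $R\circ\bar f^k\le\epsilon p$ for all $k\le p$. For such $x$ and $0\le j<R(x)$, comparison at the last return before time $p$ gives

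$$\log\|Df^p(f^jx)\|\ge\log J^uf^p(f^jx)\ge(\lambda_1-C\epsilon)p.$$

By the formula for $\mu$ and the Cauchy–Schwarz inequality, the exceptional set has exponentially small $\mu$-measure. Since $\epsilon$ is arbitrary, (A3) follows. ∎

### *4.2. Independent sampling*

**Example 2: A circle**

Identify $\mathbb R^2$ with $\mathbb C$, and let $f(z)=z^4$. Let $\mu_\infty$ be uniform on the unit circle. For odd $\omega\ge3$, let $\mu_\omega$ be the Riesz product

$$\prod_{t\ge0}\big(1+\omega^{-1}\cos(4^t\omega\theta)\big)\,\frac{d\theta}{2\pi}.$$

**Proposition 4.2.** *Fix $\sigma>0$. From the time series (1), these measures can be estimated with expected Wasserstein error at most $Cn^{-c}$, uniformly in $\omega$. From $n$ independent copies of $X_0+\sigma Z_0$, every estimator has worst-case expected error at least $c(\log n)^{-2}$ over this family, for large $n$. This remains true when $f$ and $\sigma$ are known.*

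*Proof.* The measure $\mu_\omega$ is invariant, with transfer operator

$$\mathcal L\phi(\theta)=\sum_{4\theta'=\theta}\tfrac14\big(1+\omega^{-1}\cos\omega\theta'\big)\phi(\theta').$$

The four weights sum to one, and each has derivative at most $1/4$ in $\theta'$. Hence $\mathrm{Lip}(\mathcal L\phi)\le(\frac14+\frac\pi8)\mathrm{Lip}(\phi)$, and the factor is less than one. This gives (A1) with a common $l$. By martingale approximation and Azuma's inequality, it also gives the first bound in (A3).

On the circle, $Df^p$ is $4^p$ times a rotation. So (A2) and the rest of (A3) hold. In the proof of Lemma 3.2 the function $\psi$ is constant, and every long segment is regular. The constants in Theorem 2.1 are therefore uniform in $\omega$.

The measures $\mu_\omega$ and $\mu_\infty$ have the same moments of degree less than $\omega$. The function $\omega^{-1}\mathrm{Re}\,z^\omega$ is 1-Lipschitz on the disc, and shows that $W(\mu_\omega,\mu_\infty)\ge1/(2\omega^2)$. By the Hermite expansion of the Gaussian kernel and the Cauchy–Schwarz inequality, the squared $L^1$ distance between the two noisy densities is at most

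$$\sum_{|\alpha|\ge\omega}\frac4{\sigma^{2|\alpha|}\alpha!}=4\sum_{j\ge\omega}\frac{(2/\sigma^2)^j}{j!}.$$

If $\omega$ is the least odd integer above $\log n$, this is $o(n^{-2})$. The total variation distance between the two laws of the sample then tends to zero, and Le Cam's two-point bound applies. ∎

## 5. Summary and discussion

For a chaotic time series satisfying (A1)–(A3), the noise level is not the finest scale at which dimensionality can be studied. For polynomial maps, including the Benedicks–Carleson Hénon maps, the accessible scale is a negative power of the sample size. The form of the rate is set by the smoothness of the map, and the invariant measure may be fractal.

Several questions remain.

- We estimate dimensionality as a function of scale. We claim no rate for its limit at scale zero.
- The constants $c$ are not optimized and may be very small. We do not know whether the factor $\log\log n$ is necessary for analytic maps.
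- The assumptions have not been verified for the classical Hénon parameters $a=1.4$, $b=0.3$. Sampled flows have a zero exponent and are excluded by (A2).
- The estimate is defined by a search over stationary laws, and we give no efficient algorithm for it.
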